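# On the Stable and the Removable Singularities of the Distance Function

Claude

*Autonomous unpublished manuscript*

Suppose that $X$ is a uniformly convex and uniformly smooth Banach space and that $C\subset X$ is closed and nonempty. We show that every Clarke subgradient of the distance function $d_C$ at $x\notin C$ is a weak limit of convex combinations of unit normals, where each combination comes from the actual nearest points of a single point near $x$. No compactness or regularity is assumed.

We then study which singularities survive perturbations of $C$ in the Hausdorff distance. Let $L_C(x)$ be the set of weak limits of the derivative of the norm along minimizing sequences. If $L_C(x)$ is not convex, then every closed set near $C$ has a point near $x$ with at least two nearest points. If $X$ is also separable with modulus of smoothness of power type 2, an arbitrarily small perturbation makes the distance function regular everywhere except near such points $x$. In particular, a nonempty closed subset of a separable Hilbert space is a limit of sets with everywhere regular distance function if and only if its intersection with every open ball has convex weak closure. The same condition characterizes the limits of closed sets in which nearest points are unique whenever they exist.

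## 1. INTRODUCTION

For a nonempty closed subset $C$ of a real Banach space $X$, write

$$d_C(x):=\inf_{c\in C}\|x-c\|,\qquad P_C(x):=\{c\in C:\|x-c\|=d_C(x)\}.$$

Burke, Ferris, and Qian [7] extend several convex formulas for $\partial d_C$ to nonconvex sets under the hypothesis that $d_C$ is regular. They also observe that two nearest points obstruct this hypothesis. Their question whether regularity of $C$ implies regularity of $d_C$ was answered negatively by Borwein and Fabian [4]. Here we ask how restrictive the hypothesis itself is. Accordingly, we study the sets

$$S(C):=\{x\in X:d_C\text{ is not regular at }x\},$$

$$A(C):=\{x\in X:P_C(x)\text{ has at least two points}\}.$$

In Euclidean space, the theorem of Bunt and Motzkin implies that either set is empty exactly when $C$ is convex. This fails in infinite dimensions. Klee [10] found a nonconvex closed set in $\ell_2$ with $A(C)=\varnothing$. Bardamov and Skvortsov [2] have recently constructed one in which every point has exactly one nearest point.

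The classical convexity and nonuniqueness theorems add a compactness or continuity hypothesis [1, 9, 15, 17]. Without such hypotheses there are connectedness theorems for the set itself [17], and for the larger exceptional set on which $P_C$ is empty, multivalued, or discontinuous [16, 18]. Our purpose is to find a necessary and sufficient condition, with no hypothesis on $C$, once small perturbations of $C$ are allowed.

**Throughout the paper, $X$ is uniformly convex and uniformly smooth.** Let $J(u)$ be the derivative of the norm at $u\ne0$. In finite dimensions one has

$$\partial d_C(x)=\operatorname{co}J(x-P_C(x)),\qquad x\notin C.\tag{1}$$

In infinite dimensions the right side can be empty. The known substitute [5, 19] is the closed convex hull of

$$L_C(x):=\bigcap_{\delta>0}\operatorname{cl}_w\{J(x-c):c\in C,\ \|x-c\|<d_C(x)+\delta\}.\tag{2}$$

We review it in Section 2. There, as in the proximal normal formula [6], the convex hull is taken after the limit. Such a formula does not produce any one point with several nearest points. In Section 3 we prove that the operations can be performed in the opposite order:

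$$\partial d_C(x)=\bigcap_{0<\varepsilon<d_C(x)}\operatorname{cl}_w\bigcup_{\|z-x\|<\varepsilon}\operatorname{co}J(z-P_C(z)),\qquad x\notin C.\tag{3}$$

The set that governs perturbations is

$$E(C):=\{x\notin C:L_C(x)\text{ is not convex}\}.$$

Section 4 treats the points of $E(C)$, and Section 5 the points outside its closure. Together they give the main result. If $X$ is separable and has modulus of smoothness of power type 2, then

$$\liminf_{D\to C}A(D)=\liminf_{D\to C}S(D)=\operatorname{cl}E(C).\tag{4}$$

This covers $\ell_p$ and $L^p[0,1]$ for $2\le p<\infty$. In Euclidean space $E(C)=A(C)$, and (4) contains the lower semicontinuity of the medial axis [3]. In infinite dimensions the two sets can differ. For example, if $C=\{c:\|c\|\ge1\}$, then $A(C)=\{0\}$, but $L_C(0)$ is the whole dual ball. Section 6 gives the geometric meaning of $E(C)=\varnothing$ in Hilbert space.

We use the following notation. The weak closure is $\operatorname{cl}_w$, the indicator function of $C$ is $\psi_C$, and $p|_Y$ is the restriction of $p\in X^*$ to a subspace $Y$. The letters $C$ and $D$ always denote nonempty closed sets. Their Hausdorff distance is

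$$\Delta(C,D):=\sup_{x\in X}|d_C(x)-d_D(x)|.$$

A point $x$ belongs to $\liminf_{D\to C}A(D)$ if $\operatorname{dist}(x,A(D))\to0$ as $\Delta(C,D)\to0$, and similarly for $S$. The distance to the empty set is $+\infty$.

For a Lipschitz function $f$, the Clarke derivative and subdifferential are $f^0$ and $\partial f$. As in [7], $f$ is *regular* at $x$ if $f^0(x;\cdot)$ equals the lower Dini derivative $f^-(x;\cdot)$. It is *strictly differentiable* at $x$, with derivative $p$, if for each $h$ the quotient $(f(y+th)-f(y))/t$ tends to $\langle p,h\rangle$ as $y\to x$ and $t\downarrow0$. We use the sum, chain, and maximum rules, and the closedness of the graph of $\partial f$, from [8, Chapter 2].

Uniform smoothness implies that $J$ is uniformly continuous on each set $\{u:\|u\|\ge r\}$ with $r>0$. It also provides a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that

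$$\|u+w\|\le\|u\|+\langle J(u),w\rangle+\omega\!\left(\frac{\|w\|}{\|u\|}\right)\|w\|\qquad(u\ne0,\ w\in X).\tag{5}$$

The modulus of smoothness is of *power type 2* when one can take $\omega(t)=Mt$ for some $M\ge1$.

## 2. THE FORMULA BY MINIMIZING SEQUENCES

The results of this section are essentially those of Zajíček [19] and of Borwein, Fitzpatrick, and Giles [5]. We include proofs in the form needed later. Since $X$ is reflexive, $L_C(x)$ is nonempty and weakly compact.

**THEOREM 1.** *Let $x\notin C$.*

(a) *If $x_n\to x$, $d_C(c_n)\to0$, and $\|x_n-c_n\|\to d_C(x)$, then every weak cluster point of $J(x_n-c_n)$ belongs to $L_C(x)$.*

(b) *One has*

$$\partial d_C(x)=\overline{\operatorname{co}}\,L_C(x).\tag{6}$$

(c) *For all $p\in\partial d_C(x)$ and $w\in X$,*

$$d_C(x+w)\le d_C(x)+\langle p,w\rangle+\omega\!\left(\frac{\|w\|}{d_C(x)}\right)\|w\|.\tag{7}$$

*Proof.* For (a), choose $c_n'\in C$ with $\|c_n-c_n'\|\to0$. Then $\|x-c_n'\|\to d_C(x)$ and $\|J(x-c_n')-J(x_n-c_n)\|\to0$, which gives the assertion.

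By (5), every $c\in C$ satisfies

$$d_C(x+w)\le\|x-c\|+\langle J(x-c),w\rangle+\omega\!\left(\frac{\|w\|}{d_C(x)}\right)\|w\|.\tag{8}$$

Thus (7) holds for $p\in L_C(x)$, and hence for $p\in\overline{\operatorname{co}}\,L_C(x)$. Taking $w=-th$ gives, for every such $p$,

$$d_C^0(x;h)\ge\limsup_{t\downarrow0}\frac{d_C(x)-d_C(x-th)}t\ge\langle p,h\rangle.$$

Therefore $p\in\partial d_C(x)$.

Conversely, let $x_n\to x$ and $t_n\downarrow0$. Choose $c_n\in C$ with $\|x_n-c_n\|<d_C(x_n)+t_n^2$. Inequality (8) at $x_n$ yields

$$\frac{d_C(x_n+t_nh)-d_C(x_n)}{t_n}\le\langle J(x_n-c_n),h\rangle+o(1).$$

By (a), $d_C^0(x;h)\le\max\{\langle p,h\rangle:p\in L_C(x)\}$. This proves (b), and with it (c). ∎

**COROLLARY 2.** *If $d_C$ is regular at $x\notin C$, then $\partial d_C(x)$ is a singleton. Consequently $A(C)\subset S(C)$.*

*Proof.* For $p\in\partial d_C(x)$, regularity and (7) give $d_C^0(x;h)=d_C^-(x;h)\le\langle p,h\rangle$ for all $h$. Hence $\partial d_C(x)=\{p\}$. Now $J(x-P_C(x))\subset\partial d_C(x)$, and strict convexity makes $J$ injective on each sphere about the origin. ∎

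## 3. THE FORMULA BY NEAREST POINTS

Fix a finite dimensional subspace $Y\subset X$. We first show that the restriction of a subgradient to $Y$ can be approximately preserved when the point and the set are moved, at the cost of a small correction in $Y$.

**LEMMA 3.** *Let $x\notin C$ and $p\in\partial d_C(x)$. Suppose that*

$$0<\varepsilon\le1,\qquad 0<\rho\le\frac{d_C(x)}4,\qquad 2\omega\!\left(\frac{4\rho}{d_C(x)}\right)\le\varepsilon,\qquad\delta=\frac{\varepsilon\rho}{10}.\tag{9}$$

*If $\Delta(C,D)\le\delta$ and $\|z-x\|\le\delta$, then there are $y\in Y$ and $p'\in\partial d_D(z+y)$ such that $\|y\|<\rho$, $z+y\notin D$, and*

$$\|(p'-p)|_Y\|\le\varepsilon,\qquad\langle p'-p,y\rangle=\varepsilon\|y\|.\tag{10}$$

*Proof.* Maximize

$$\theta(y):=d_D(z+y)-\langle p,y\rangle-\varepsilon\|y\|$$

over the closed ball of radius $\rho$ in $Y$. We have $\theta(0)\ge d_C(x)-2\delta$. If $\|y\|=\rho$, then (7) gives

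$$\theta(y)\le d_C(x)+2\delta-\varepsilon\rho/2=d_C(x)-3\delta.$$

Hence a maximizer $y$ is interior, and $0\in\partial\theta(y)$. The sum and chain rules provide $p'\in\partial d_D(z+y)$ with $(p'-p)|_Y=\varepsilon y^*$, where $y^*$ is a subgradient of the norm of $Y$ at $y$. This gives (10). Finally, $d_D(z+y)\ge d_C(x)-2\delta-\rho>0$. ∎

Nearest points exist on a dense $G_\delta$ subset of $X$ [12, 14]. This says nothing about the meager set where $d_C$ is singular. We therefore apply the category argument to the space

$$\Gamma_Y(C):=\{(x,p|_Y):x\notin C,\ p\in\partial d_C(x)\}\subset X\times Y^*,$$

in which singular points can fill open sets. By weak compactness of the dual ball, $\Gamma_Y(C)$ is closed in $(X\setminus C)\times Y^*$. It is therefore a Baire space.

**THEOREM 4.** *There is a dense $G_\delta$ subset $G$ of $\Gamma_Y(C)$ with the following property. For each $(x,q)\in G$, exactly one $p\in\partial d_C(x)$ satisfies $p|_Y=q$, and*

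$$p=\sum_{i=0}^m\lambda_iJ(x-\bar c_i),\tag{11}$$

*where $m\le\dim Y$, $\bar c_i\in P_C(x)$, $\lambda_i>0$, and $\sum_i\lambda_i=1$.*

*Proof.* Write $d=d_C$ and $\Gamma=\Gamma_Y(C)$, and define

$$\Phi(x,q):=\{p\in\partial d(x):p|_Y=q\},\qquad(x,q)\in\Gamma.$$

*Step 1.* Let $O\subset\Gamma$ be open, and let $V=\{p:\langle p,h\rangle<a\}$ with $\|h\|=1$. We claim that if $\Phi(O)$ meets $V$, then $\Phi(O')\subset V$ for some nonempty open $O'\subset O$.

Choose $(x,q)\in O$ and $p\in\Phi(x,q)\cap V$. Take $\varepsilon\in(0,1]$ so small that $\langle p,h\rangle+\varepsilon<a$ and

$$\{(x',q')\in\Gamma:\|x'-x\|\le2\varepsilon,\ \|q'-q\|\le\varepsilon\}\subset O.$$

Choose $\rho\le\varepsilon$ and $\delta$ as in (9), and apply Lemma 3 with $D=C$ and $z=x+\delta h$. Put

$$w=\delta h+y,\qquad x'=x+w,\qquad q'=p'|_Y.$$

Then $(x',q')\in O$, $\|w\|\le2\rho$, and $d(x')\ge d(x)/2$.

Let $p''$ be any element of $\Phi(x',q')$. Adding (7) at $x$ and at $x'$, we obtain

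$$\langle p''-p,w\rangle\le2\omega\!\left(\frac{4\rho}{d(x)}\right)\|w\|\le\varepsilon(\delta+\|y\|).$$

Since $p''$ and $p'$ agree on $Y$, (10) gives $\langle p''-p,y\rangle=\varepsilon\|y\|$. Subtraction yields $\langle p''-p,h\rangle\le\varepsilon$. Thus $\Phi(x',q')\subset V$.

The same inclusion holds near $(x',q')$. Otherwise there would be $(x_n,q_n)\to(x',q')$ and $p_n\in\Phi(x_n,q_n)\setminus V$, and a weak cluster point of $(p_n)$ would belong to $\Phi(x',q')\setminus V$. The claim follows.

*Step 2.* Every nonempty bounded subset of a reflexive space has nonempty slices of arbitrarily small diameter [13]. Apply this to $\Phi(O)$. By Step 1, the union $G_k$ of all open sets $O'\subset\Gamma$ with $\operatorname{diam}\Phi(O')<1/k$ is dense in $\Gamma$. Set $G=\bigcap_kG_k$.

Fix $(x,q)\in G$. Then $\Phi(x,q)$ is a singleton $\{p\}$, and

$$x_n\to x,\quad r_n'\in\partial d(x_n),\quad r_n'|_Y\to q\quad\Longrightarrow\quad\|r_n'-p\|\to0.\tag{12}$$

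*Step 3.* The set $L_C(x)|_Y$ is compact. By (6) and Carathéodory's theorem,

$$q=\sum_{i=0}^m\lambda_i\,p_i|_Y,$$

with $m\le\dim Y$, $p_i\in L_C(x)$, $\lambda_i>0$, and $\sum_i\lambda_i=1$. Since $\sum_i\lambda_ip_i$ belongs to $\Phi(x,q)$, it equals $p$. It remains to show that each $p_i$ comes from a nearest point.

Fix $i$. By (2), there are $c_n\in C$ such that

$$\|x-c_n\|<d(x)+n^{-2},\qquad J(x-c_n)|_Y\to p_i|_Y.$$

Replace only the $i$th term of the convex combination, by setting

$$r_n:=p+\lambda_i\bigl(J(x-c_n)-p_i\bigr).$$

Combining (8) for $c_n$ with (7) for the $p_j$, $j\ne i$, gives

$$d(x+w)\le d(x)+\langle r_n,w\rangle+\frac{\eta_n}n\qquad(\|w\|\le1/n),$$

where $\eta_n:=n^{-1}+\omega(1/(n\,d(x)))\to0$. Thus the origin minimizes $w\mapsto\langle r_n,w\rangle-d(x+w)$ on this ball to within $\eta_n/n$.

Ekeland's principle [13] and the sum rule now give $w_n$ and $r_n'$ with

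$$\|w_n\|\le\frac1{2n},\qquad r_n'\in\partial d(x+w_n),\qquad\|r_n'-r_n\|\le2\eta_n.$$

Since $r_n|_Y\to q$, (12) shows that $r_n\to p$ in norm. As $\lambda_i>0$, it follows that $J(x-c_n)\to p_i$ in norm. Consequently $\|p_i\|=1$ and

$$\lim_n\langle p_i,x-c_n\rangle=d(x)=\lim_n\|x-c_n\|.$$

By uniform convexity, $(c_n)$ converges. Its limit $\bar c_i$ belongs to $P_C(x)$, and $p_i=J(x-\bar c_i)$. ∎

*Remark.* The choice $Y=\{0\}$ recovers Stechkin's generic existence theorem [14] in our setting. Step 2 is Kenderov's slicing argument for monotone operators (see [13]). The additional ingredients are its use on $\Gamma_Y(C)$ and the replacement of one term at a time in Step 3.

**COROLLARY 5.** *Formula (3) holds at every $x\notin C$.*

*Proof.* Let $p\in\partial d_C(x)$, let $Y$ be finite dimensional, and let $\varepsilon>0$. Theorem 4 gives a point $z$ with $\|z-x\|<\varepsilon$ and an element $p'\in\operatorname{co}J(z-P_C(z))$ with $\|(p'-p)|_Y\|<\varepsilon$. Hence $p$ belongs to the right side of (3).

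The opposite inclusion follows from $\operatorname{co}J(z-P_C(z))\subset\partial d_C(z)$ and the upper semicontinuity of $d_C^0(\cdot;h)$. ∎

## 4. THE STABLE CASE: $x\in E(C)$

When $x\in E(C)$, the convex hull in (6) is needed. Theorem 4 turns this fact into the existence of several nearest points at once.

**THEOREM 6.** *Let $x\in E(C)$. There is a finite dimensional subspace $Y$ with the following property. For every $\eta>0$ there is $\delta>0$ such that, whenever $\Delta(C,D)\le\delta$, the set*

$$\{z\in A(D):\|z-x\|<\eta\}$$

*has a nonmeager image in $X/Y$. In particular, it is nonempty.*

*Proof.* By (6), there is $p\in\partial d_C(x)\setminus L_C(x)$. Since $L_C(x)$ is weakly closed, some finite dimensional $Y$ satisfies $p|_Y\notin L_C(x)|_Y$.

There is a positive $\gamma<\min\{1,\eta,d_C(x)/2\}$ such that

$$\Delta(C,D)\le\gamma,\quad\|z-x\|\le\gamma,\quad c\in P_D(z)\quad\Longrightarrow\quad\|(J(z-c)-p)|_Y\|>\gamma.\tag{13}$$

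Indeed, counterexamples with $\gamma\to0$ would satisfy the hypotheses of Theorem 1(a). They would produce an element of $L_C(x)$ that agrees with $p$ on $Y$.

Choose $\varepsilon=\gamma/2$, $\rho<\gamma$, and $\delta$ as in (9). If $\Delta(C,D)\le\delta$, Lemma 3 shows that the relatively open set

$$O:=\{(z,q)\in\Gamma_Y(D):\|z-x\|<\gamma,\ \|q-p|_Y\|<\gamma\}$$

is nonempty. Let $G$ be the set given by Theorem 4 for $D$, and take $(z,q)\in O\cap G$. Then $q$ is a convex combination of functionals $J(z-c)|_Y$ with $c\in P_D(z)$. By (13), it is equal to none of them. Therefore $z\in A(D)$.

Finally, consider the continuous map $\pi:\Gamma_Y(D)\to X/Y$ given by $\pi(z,q)=z+Y$. Lemma 3, applied with both sets equal to $D$, shows that $\pi$ is open. Hence inverse images of meager sets are meager. Since $O\cap G$ is nonmeager, so is $\pi(O\cap G)$. ∎

Thus a stable singularity forces a set of nonuniqueness that has finite codimension in the sense of category. Taking $D=C$ gives the following consequence.

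**COROLLARY 7.** *If $A(C)=\varnothing$, then $E(C)=\varnothing$. When $X$ is infinite dimensional, the same conclusion holds if $A(C)$ is covered by countably many sets, each of which is compact or is a closed affine subspace of infinite codimension.*

*Proof.* Each of these sets has a nowhere dense image in $X/Y$ for every finite dimensional $Y$. ∎

## 5. THE REMOVABLE CASE: $x\notin\operatorname{cl}E(C)$

We now remove all the other singularities by a single perturbation. The construction is a sup-convolution of the kind used by Lasry and Lions [11], taken through a compact operator. Such a regularization need not be a distance function. Convexity of $L_C$ is what makes it one, after subtraction of a constant.

**THEOREM 8.** *Suppose that $X$ is separable and has modulus of smoothness of power type 2. For every $r>0$ there is a closed set $D$ such that*

$$C\subset D\subset\{x:d_C(x)\le r\}$$

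*and $d_D$ is regular at every $x\in X$ with $\operatorname{dist}(x,E(C))>r$.*

*Proof.* Write $d=d_C$, and take $\omega(t)=Mt$ with $M\ge1$. By separability, there is a compact operator $T:\ell_2\to X$ with dense range and

$$\|T\|^2\le\frac r{8M}.$$

Denote the norm of $\ell_2$ by $|\cdot|$, and set

$$f(x):=\sup_{\xi\in\ell_2}\left\{d(x+T\xi)-\tfrac12|\xi|^2\right\},\qquad D:=\{x:f(x)\le r\}.\tag{14}$$

The function $f$ is 1-Lipschitz, and $d\le f\le d+\frac12\|T\|^2$. This gives the two inclusions for $D$. The supremum is attained, because $T$ is compact and the expression in braces tends to $-\infty$ as $|\xi|\to\infty$.

For each $x$ in the open set $V:=\{f>r/2\}$, choose a maximizer $\xi$ and put $z=x+T\xi$. Then

$$d(z)=f(x)+\tfrac12|\xi|^2>r/2.$$

The optimality condition and the chain rule give $p=p(x)\in\partial d(z)$ with $\xi=T^*p$. In particular, $\|z-x\|\le\|T\|^2\le r$.

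*Step 1: $f$ is strictly differentiable on $V$.* For $w\in X$ and $\zeta\in\ell_2$, inequality (7) at $z$ and the identity $\xi=T^*p$ give

$$\begin{aligned}
d(z+w+T\zeta)-\tfrac12|\xi+\zeta|^2
&\le f(x)+\langle p,w\rangle+\frac{2M}r\|w+T\zeta\|^2-\tfrac12|\zeta|^2\\
&\le f(x)+\langle p,w\rangle+\frac{4M}r\|w\|^2.
\end{aligned}$$

Taking the supremum over $\zeta$, we obtain

$$f(x+w)\le f(x)+\langle p,w\rangle+\frac{4M}r\|w\|^2.\tag{15}$$

On the other hand, using $\xi-\zeta$ in the supremum that defines $f(x+T\zeta)$ yields

$$f(x+T\zeta)\ge f(x)+\langle p,T\zeta\rangle-\tfrac12|\zeta|^2.\tag{16}$$

Fix $h$ in the range of $T$. By (15) and (16), the quotients $(f(x+th)-f(x))/t$ converge to $\langle p(x),h\rangle$ uniformly on $V$ as $t\downarrow0$. The limit is therefore continuous on $V$, and

$$\lim_{y\to x,\ t\downarrow0}\frac{f(y+th)-f(y)}t=\langle p(x),h\rangle\qquad(x\in V).$$

Since $f$ is Lipschitz and $T$ has dense range, this holds for all $h\in X$.

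*Step 2: on the open set $U:=\{x:\operatorname{dist}(x,E(C))>r\}$, one has*

$$d_D=\max\{f-r,0\}.\tag{17}$$

Both sides vanish on $D$, and $d_D\ge f-r$ because $f$ is 1-Lipschitz. Let $x\in U$ with $f(x)>r$, and let $\xi,z,p$ be as above.

Since $\|z-x\|\le r$, we have $z\notin E(C)$. Thus (6) gives $p\in L_C(z)$. The compact operator $T^*$ is weak-to-norm continuous on the dual ball. Hence there are $c_n\in C$ such that, with $a_n=\|z-c_n\|$ and $v_n=(z-c_n)/a_n$,

$$a_n\to d(z),\qquad e_n:=T^*J(v_n)-\xi\to0.$$

Fix $t$ with $f(x)-r<t<f(x)-r/2$, and put $x_n=x-tv_n$. Then $a_n-t\ge f(x)-t>r/2$. For every $\zeta\in\ell_2$, inequality (5) gives

$$\begin{aligned}
d(x_n+T(\xi+\zeta))-\tfrac12|\xi+\zeta|^2
&\le\|(a_n-t)v_n+T\zeta\|-\tfrac12|\xi+\zeta|^2\\
&\le a_n-t-\tfrac12|\xi|^2+\langle e_n,\zeta\rangle-\tfrac14|\zeta|^2\\
&\le a_n-t-\tfrac12|\xi|^2+|e_n|^2.
\end{aligned}$$

It follows that $\limsup_nf(x_n)\le f(x)-t<r$. Thus $x_n\in D$ for large $n$, and $d_D(x)\le t$. Letting $t\downarrow f(x)-r$ proves (17).

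Now let $x\in U$. If $f(x)<r$, then $d_D$ vanishes near $x$. Otherwise $x\in V$, and near $x$ the function $d_D$ is the maximum of two strictly differentiable functions. It is regular at $x$ by [8, Proposition 2.3.12]. ∎

**THEOREM 9.** *Let $X$ be a separable, uniformly convex Banach space with modulus of smoothness of power type 2, and let $C\subset X$ be closed and nonempty. Then*

$$\liminf_{D\to C}A(D)=\liminf_{D\to C}S(D)=\operatorname{cl}E(C).$$

*Moreover, the following statements are equivalent:*

(a) *$L_C(x)$ is convex for every $x\notin C$.*

(b) *$C$ is a Hausdorff limit of closed sets whose distance functions are regular at every point of $X$.*

(c) *$C$ is a Hausdorff limit of closed sets in which each point of $X$ has at most one nearest point.*

*Proof.* The lower limits are closed sets. Theorem 6 and Corollary 2 therefore give

$$\operatorname{cl}E(C)\subset\liminf_{D\to C}A(D)\subset\liminf_{D\to C}S(D).$$

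The sets $D_r$ of Theorem 8 satisfy $\Delta(C,D_r)\le r$ and

$$\operatorname{dist}(x,S(D_r))\ge\operatorname{dist}(x,E(C))-r.$$

This proves the remaining inclusion. The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (a) follow from Theorem 8, Corollary 2, and Theorem 6, respectively. ∎

## 6. THE HILBERT CASE

In a Hilbert space, the condition $E(C)=\varnothing$ can be read directly from the set. The proof uses the convex function $\|\cdot\|^2-d_C^2$ of Asplund [1].

**PROPOSITION 10.** *Let $X$ be a Hilbert space. Then $E(C)=\varnothing$ if and only if the intersection of $C$ with every open ball has convex weak closure.*

*Proof.* Put

$$K(x,\rho):=\operatorname{cl}_w\{c\in C:\|x-c\|<\rho\},\qquad W(x):=\bigcap_{\rho>d_C(x)}K(x,\rho).$$

Since $J(u)=u/\|u\|$, we have $L_C(x)=(x-W(x))/d_C(x)$ for $x\notin C$. Also $W(x)=\{x\}$ for $x\in C$. If all the sets $K(x,\rho)$ are convex, it follows that $E(C)=\varnothing$.

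Conversely, suppose that $E(C)=\varnothing$. Let $g$ be the largest weakly lower semicontinuous minorant of $\frac12\|\cdot\|^2+\psi_C$. Then

$$g_x(w):=g(w)-\langle x,w\rangle+\tfrac12\|x\|^2$$

is the corresponding minorant of $\frac12\|x-\cdot\|^2+\psi_C$. Hence

$$\{w:g_x(w)\le\tfrac12\rho^2\}=\bigcap_{\rho'>\rho}K(x,\rho')\qquad(\rho\ge0).\tag{18}$$

The conjugate of $g$ is $g^*=\frac12(\|\cdot\|^2-d_C^2)$. By the chain rule, (6), and the hypothesis,

$$\partial g^*(x)\subset x-d_C(x)\,\partial d_C(x)=W(x)\qquad(x\in X).$$

Suppose that $x\in\partial g^{**}(w)$. Then $w\in\partial g^*(x)\subset W(x)$, so (18) gives

$$g(w)\le\langle x,w\rangle-g^*(x)=g^{**}(w).$$

Thus $g=g^{**}$ wherever $g^{**}$ has a subgradient.

Now let $g^{**}(w)$ be finite, and let $w_n$ minimize $g^{**}+n\|\cdot-w\|^2$. Then $g^{**}$ has a subgradient at $w_n$. Since $g^{**}\ge0$, we also have $w_n\to w$ and $g^{**}(w_n)\le g^{**}(w)$. Therefore

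$$g(w)\le\liminf_ng(w_n)\le g^{**}(w),$$

and $g=g^{**}$ is convex.

Finally, the convex set $\{g_x<\frac12\rho^2\}$ contains $\{c\in C:\|x-c\|<\rho\}$, and by (18) it is contained in $K(x,\rho)$. Its weak closure is therefore $K(x,\rho)$, which is convex. ∎

**THEOREM 11.** *Let $C$ be a nonempty closed subset of a separable Hilbert space. The following statements are equivalent:*

(a) *The intersection of $C$ with every open ball has convex weak closure.*

(b) *$C$ is a Hausdorff limit of closed sets with everywhere regular distance function.*

(c) *$C$ is a Hausdorff limit of closed sets in which nearest points are unique whenever they exist.*

*The implications* (b) $\Rightarrow$ (c) $\Rightarrow$ (a) *do not require separability.*

*Proof.* Combine Theorem 9 with Proposition 10. For the last assertion, use Corollary 2 and Theorem 6 in place of Theorem 9. ∎

*Remark.* Condition (a) implies that $\operatorname{cl}_wC$ is convex, since this set is the weak closure of the increasing union of the sets $K(0,\rho)$. Theorem 11 therefore contains Klee's theorem [9] that a weakly closed Chebyshev set in Hilbert space is convex. In finite dimensions it reduces to the Bunt–Motzkin theorem.

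Condition (a) holds for many sets that are far from convex.

**EXAMPLE 12.** Let $F\subset\mathbb R^m$ be any nonempty closed set, and let

$$C:=\{u\in L^2([0,1];\mathbb R^m):u(t)\in F\text{ almost everywhere}\}.$$

We verify (a) by the usual switching argument. Let $u,v\in C$ lie in an open ball with center $x$, and let $\lambda\in[0,1]$. Choose measurable sets $I_n$ whose characteristic functions converge weak* to $\lambda$. Let $u_n$ equal $u$ on $I_n$ and $v$ elsewhere. Then $u_n\in C$, the sequence converges weakly to $\lambda u+(1-\lambda)v$, and

$$\|u_n-x\|^2\to\lambda\|u-x\|^2+(1-\lambda)\|v-x\|^2.$$

Thus $u_n$ eventually lies in the ball. The weak closure of the intersection of $C$ with the ball contains all these segments, and so it is convex.

Consequently, an arbitrarily small enlargement of $C$ has a distance function that is regular everywhere. This applies to $F=\{-1,1\}$, although in that case $A(C)$ contains every function that vanishes on a set of positive measure, and so is dense.

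## 7. CONCLUDING REMARKS

In uniformly convex and uniformly smooth spaces, the finite dimensional formula (1) survives as the limiting formula (3) for every nonempty closed set. When the space is also separable with modulus of smoothness of power type 2, the two obstructions represented by $A(C)$ and $S(C)$ have the same stable part. It is the closure of the set where the convex hull in (6) cannot be omitted.

Two questions are not settled here. First, the proof of Theorem 8 uses both separability and the quadratic estimate for the norm. We do not know whether its conclusion holds in $L^p[0,1]$ for $1<p<2$, although Sections 3 and 4 apply there. Second, we do not claim that the approximating sets admit a nearest point to every point. In view of [2], it is natural to ask whether they can always be chosen to be Chebyshev sets in Theorem 11.

The last example shows that the weak closure in (3) cannot be replaced by the norm closure. It also shows that the formula $\partial d_C(x)=\mathbb B^0\cap N_C(x)$ of [7, Theorem 8], where $\mathbb B^0$ is the dual ball and $N_C$ the Clarke normal cone, can fail in Hilbert space even when the distance function is regular at every point.

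**EXAMPLE 13.** On $X=\mathbb R\oplus_2\ell_2$, define

$$f(s,z):=\min_{\|u\|\le1}\left\{\frac{s+\langle u,z\rangle}{\sqrt2}+\sum_{n\ge1}\frac{u_n^2}n\right\},\qquad C:=\{f\le0\}.$$

The sum is strictly convex and is weakly continuous on the ball. Hence the minimizer $u$ is unique, and the concave 1-Lipschitz function $f$ is strictly differentiable with derivative $(1,u)/\sqrt2$.

The unit sphere is weakly dense in the ball, so the infimum over $\|u\|=1$ has the same value. Moving in the direction $-(1,u)/\sqrt2$, for a nearly optimal unit vector $u$, shows that $d_C=\max\{f,0\}$. Thus $d_C$ is regular everywhere. Nevertheless,

$$\partial d_C(0,0)=[0,1/\sqrt2]\times\{0\},\qquad\mathbb B^0\cap N_C(0,0)=[0,1]\times\{0\}.$$

At $(1,0)$ the only subgradient has norm $1/\sqrt2$. By Corollary 2, every nonempty convex hull in (3) consists of one unit vector, so this subgradient is not a norm limit of their elements.

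## REFERENCES

1. E. ASPLUND, Čebyšev sets in Hilbert space, *Trans. Amer. Math. Soc.* **144** (1969), 235–240.
2. I. BARDAMOV AND Y. SKVORTSOV, Nonconvex Chebyshev sets in real Hilbert spaces, preprint, arXiv:2612.13653, 2026.
3. A. BIAŁOŻYT, A. DENKOWSKA, AND M. P. DENKOWSKI, The Kuratowski convergence of medial axes and conflict sets, arXiv preprint.
4. J. M. BORWEIN AND M. FABIAN, A note on regularity of sets and of distance functions in Banach space, *J. Math. Anal. Appl.* **182** (1994), 566–570.
5. J. M. BORWEIN, S. P. FITZPATRICK, AND J. R. GILES, The differentiability of real functions on normed linear space using generalized subgradients, *J. Math. Anal. Appl.* **128** (1987), 512–534.
6. J. M. BORWEIN AND J. R. GILES, The proximal normal formula in Banach space, *Trans. Amer. Math. Soc.* **302** (1987), 371–381.
7. J. V. BURKE, M. C. FERRIS, AND M. QIAN, On the Clarke subdifferential of the distance function of a closed set, *J. Math. Anal. Appl.* **166** (1992), 199–213.
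8. F. H. CLARKE, "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
9. V. KLEE, Convexity of Chebyshev sets, *Math. Ann.* **142** (1961), 292–304.
10. V. KLEE, Remarks on nearest points in normed linear spaces, *in* "Proceedings of the Colloquium on Convexity, Copenhagen, 1965," pp. 168–176.
11. J.-M. LASRY AND P.-L. LIONS, A remark on regularization in Hilbert spaces, *Israel J. Math.* **55** (1986), 257–266.
12. K.-S. LAU, Almost Chebyshev subsets in reflexive Banach spaces, *Indiana Univ. Math. J.* **27** (1978), 791–795.
13. R. R. PHELPS, "Convex Functions, Monotone Operators and Differentiability," 2nd ed., Lecture Notes in Mathematics, Vol. 1364, Springer, Berlin, 1993.
14. S. B. STECHKIN, Approximation properties of sets in normed linear spaces, *Rev. Math. Pures Appl.* **8** (1963), 5–18.
15. I. G. TSAR'KOV, Nonunique solvability of certain differential equations and their connection with geometric approximation theory, *Math. Notes* **75** (2004), 259–271.
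16. L. VESELÝ, A connectedness property of maximal monotone operators and its application to approximation theory, *Proc. Amer. Math. Soc.* **115** (1992), 663–667.
17. L. P. VLASOV, Approximative properties of sets in normed linear spaces, *Russian Math. Surveys* **28**, No. 6 (1973), 1–66.
18. U. WESTPHAL AND J. FRERKING, On a property of metric projections onto closed subsets of Hilbert spaces, *Proc. Amer. Math. Soc.* **105** (1989), 644–651.
19. L. ZAJÍČEK, Differentiability of the distance function and points of multi-valuedness of the metric projection in Banach space, *Czechoslovak Math. J.* **33** (1983), 292–308.
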